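# Exactly Unbiased and Asymptotically Efficient Estimation of Variance Components in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic estimators of variance components are unbiased under every distribution, but they are generally inefficient in unbalanced designs. The restricted maximum likelihood (REML) estimator is asymptotically efficient under normality, but it is biased. This paper shows that one estimator can have both advantages. Suppose that the information grows in proportion to the sample size $N$ and that there are $o(N^2)$ independent random effects and errors. For every such design we construct an estimator that is exactly unbiased at each sample size, under all distributions with finite variances, and that is asymptotically equivalent to REML when the kurtoses are bounded. The same holds with REML replaced by any regular quadratic estimating equation.

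Two converses are proved. First, when the sample cannot be split into independent parts, every invariant unbiased estimator belongs to the class of polynomials used in the construction. Second, the order $N^2$ is sharp: there is a design with $N^2$ effects in which every unbiased estimator is dominated under normality by a fixed quadratic estimator.

## 1 Introduction

Two kinds of estimators of variance components are in common use (Rao and Kleffe, 1988; Searle, Casella and McCulloch, 1992). The first kind consists of quadratic forms, such as the ANOVA estimators, MINQUE and the estimator of Prasad and Rao (1990). They are unbiased without distributional assumptions, but in unbalanced designs their optimal weights depend on the unknown parameter. The second kind, led by REML, estimates the weights from the data. This recovers the performance of the optimal weights asymptotically (Brown, 1976; Jiang, 1996), at the cost of unbiasedness.

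Kubokawa, Sugasawa, Tamae and Chaudhuri (2021) placed both kinds in one class of estimating equations, and obtained the asymptotic covariance matrix and second-order bias of each member without normality. They found that REML is second-order unbiased under normality but not under general kurtosis, while the less efficient Prasad–Rao type remains so. This raises the question whether distribution-free unbiasedness must be paid for by efficiency. Within their class the answer can be yes, as we observe in Section 2.1.

The main result of this paper is that no such price is necessary outside the class. Each regular estimating equation has an asymptotically equivalent estimator whose bias is exactly zero. Unbiasedness requires only independence and finite variances, and the effects need not be identically distributed. The design need not be balanced, nested or sparse. If the information is of order $N$, the only further restriction is that the number of effects be $o(N^2)$, and we prove that this order cannot be improved. We also show that, in designs which cannot be split and in the absence of skewness, every invariant unbiased estimator has covariance at least that given by the formula of Kubokawa et al. for some weights.

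Several earlier ideas are related.

- Weights computed from independent data preserve unbiasedness (Graybill and Deal, 1959), and sample splitting can be made efficient (Schick, 1986). These devices suit independent clusters. They are unavailable in dense designs, where any two error contrasts may share a random effect.
- Our construction starts from the deletion of repeated indices in U-statistics (Halmos, 1946; Hoeffding, 1948). Related constructions estimate quadratic forms, products of variances and higher moments without bias (Kline, Saggio and Sølvsten, 2020; Anatolyev and Sølvsten, 2023; Ben-Moshe and Genesove, 2026). Here the repeated indices belong to unobserved effects, so we remove them by projection. Projection is a familiar way to eliminate nuisance parameters (see Bonhomme, Jochmans and Weidner, 2026). The new point is that it loses no information asymptotically.
- Representations of unbiased estimators under moment restrictions were given by Koopmann (1982) and Lei and Wooldridge (2022). Our converses concern mixtures of independent effects. They use density perturbations as in Hansen (2022), and the first is in the spirit of the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973).

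Section 2 states the main theorem and constructs the estimator. Section 3 treats specific models and gives the two converses. The proofs are collected in the Appendix.

## 2 Exactly Unbiased Estimators of Variance Components

### 2.1 Settings and general estimating equations

We consider the model

$$
y=X\beta+\sum_{j=1}^M Z_jv_j , \tag{1}
$$

where $y\in\mathbb R^N$, the matrices $X$ and $Z_j$ are known, and $(Z_1,\dots,Z_M)$ has rank $N$. The *effects* $v_j\in\mathbb R^{q_j}$, which include the errors, are independent with mean zero. Their covariance matrices are known affine functions of $\psi$, positive definite on an open convex set $\Psi\subset\mathbb R^k$. Their distributions are otherwise arbitrary. Thus $\mathrm{Cov}(y)=\Sigma(\psi)=\Sigma_0+\sum_{a=1}^k\psi_a\Sigma_a$. Put

$$
m=\sum_{j=1}^M q_j^2,
$$

which is the number of effects when they are scalar. The set $\Psi$ and a reference point $\psi_*\in\Psi$ are fixed. Everything else may change with $N$.

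Let $n=N-\mathrm{rank}\,X$. Choose an $n\times N$ matrix $F$ with $FX=0$ and $F\Sigma(\psi_*)F^\top=I_n$. The translation invariant estimators are the functions of the error contrasts $u=Fy$, and

$$
\mathrm{Cov}(u)=V(\psi)=V_0+\sum_{a=1}^k\psi_aV_a,\qquad V_a=F\Sigma_aF^\top .
$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbols $E^\circ$ and $\mathrm{Var}^\circ$ refer to normally distributed effects with the same $\psi$.

Departure from normality is measured by the least $\kappa\ge1$ such that $\mathrm{Var}\,q(v_j)\le\kappa\,\mathrm{Var}^\circ q(v_j)$ for all $j$ and all polynomials $q$ of degree at most two. For scalar effects with excess kurtoses $K_j$, we have $\kappa\le 2+\max_jK_j/2$.

Residuals from a linear unbiased estimator of $\beta$ are linear in $u$. The equations of Kubokawa et al. (2021), in the unknown $\gamma$, can therefore be written as

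$$
u^\top W_a(\gamma)u-\mathrm{tr}\{W_a(\gamma)V(\gamma)\}=0,\qquad a=1,\dots,k, \tag{2}
$$

with symmetric weights $W_a$. REML corresponds to $W_a=V^{-1}V_aV^{-1}$. If the matrix $A(\gamma)=[\mathrm{tr}\{W_a(\gamma)V_b\}]_{a,b}$ is nonsingular, then (2) is the fixed point equation $\gamma=T(\gamma)$, where

$$
T(\gamma)=A(\gamma)^{-1}\,\mathrm{col}_a\big[u^\top W_a(\gamma)u-\mathrm{tr}\{W_a(\gamma)V_0\}\big]
$$

and $\mathrm{col}_a$ forms a column vector. For each fixed $\gamma$, the statistic $T(\gamma)$ is unbiased for $\psi$.

The benchmark is the infeasible estimator $T(\psi)$, which uses the true parameter in the weights. For scalar effects with variances $\sigma_j^2$, and with $z_j=FZ_j$, it has the covariance matrix appearing in Theorem 2.1 of Kubokawa et al.:

$$
\mathrm{Cov}\{T(\psi)\}=A^{-1}(2B+\widetilde B)A^{-\top}, \tag{3}
$$

$$
B_{ab}=\mathrm{tr}(W_aVW_bV),\qquad \widetilde B_{ab}=\sum_jK_j\sigma_j^4(z_j^\top W_az_j)(z_j^\top W_bz_j).
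$$

The need to leave the class (2) is already visible in the model of Fay and Herriot (1979), where $\Sigma=\psi I+\mathrm{diag}(D_i)$. Take diagonal weights $w_i(\psi)$ on the residuals, normalized to sum to one. Let $K_e$ and $K_v$ be the excess kurtoses of the errors and the random effects. The asymptotic variance and second-order bias of Kubokawa et al. reduce to $\sum_iw_i^2s_i$ and $\sum_iw_iw_i's_i$, where

$$
s_i=2(\psi+D_i)^2+K_eD_i^2+K_v\psi^2 .
$$

If this bias vanishes for all $\psi$, $K_e$ and $K_v$, then $\sum_iw_i^2D_i^r$ is constant in $\psi$ for $r=0,1,2$. The asymptotic variance is then exactly that of an estimator with fixed weights.

### 2.2 Main theorem

Let $J=[\mathrm{tr}(V_aV_b)]_{a,b=1}^k$, which is twice the REML information at $\psi_*$. We use two conditions.

**(A)** There is a subspace $U\subset\mathbb R^n$ of dimension $t$, with orthogonal projection $P$, such that $J_P=[\mathrm{tr}(PV_aPV_b)]_{a,b=1}^k\ge\rho tI_k$ for a fixed $\rho>0$.

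In the usual regime, where the smallest eigenvalue of $J$ is of order $n$, this holds with $U=\mathbb R^n$ and $t=n$. A smaller $U$ allows the components of $\psi$ to be estimable at different rates. In all cases $J\ge J_P$ and $t\le m$.

**(B)** The weights are *regular*. This means that $A(\gamma)$ is nonsingular and that the matrices

$$
C_a(\gamma)=\sum_b\{J^{1/2}A(\gamma)^{-1}\}_{ab}W_b(\gamma)
$$

are $k+1$ times continuously differentiable. Moreover, on compact subsets of $\Psi$, the quantity $t^{1/2}\|C_a\|$ and the Frobenius norms of $C_a$ and of these derivatives are bounded uniformly in $N$.

Under (A), the REML weights are always regular (Section A.4). When $t=n$, any smooth weights are regular if they and their derivatives have bounded operator norms and $\|A^{-1}\|=O(1/n)$ on compact sets.

**Theorem 2.1.** *Assume (A), (B) and $m=o(t^2)$. There is an estimator $\widehat\psi^{\rm U}$, polynomial in $u$, with the following properties.*

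*(a) For every $N$, $\beta$ and $\psi$, and all distributions of the effects in (1),*
$$E(\widehat\psi^{\rm U})=\psi .$$

*(b) Uniformly over $\psi$ in a compact subset of $\Psi$ and over distributions with bounded $\kappa$,*
$$E\big|J^{1/2}\{\widehat\psi^{\rm U}-T(\psi)\}\big|^2\to0 .$$

*(c) Let $\kappa$ be bounded, and let $\Psi_0\subset\Psi$ be a compact convex neighborhood of the true $\psi$. With probability tending to one, (2) has a root in $\Psi_0$. Uniformly over all such roots $\widehat\psi$,*
$$J^{1/2}(\widehat\psi^{\rm U}-\widehat\psi)=o_p(1).$$

For scalar effects, part (b) shows that the covariance matrix of $\widehat\psi^{\rm U}$ is given by (3) to first order. The choice of REML weights yields the following consequence.

**Corollary 2.1.** *Assume (A) and $m=o(t^2)$, and put $A_{\rm RE}=[\mathrm{tr}(V^{-1}V_aV^{-1}V_b)]_{a,b}$. There is an estimator that is exactly unbiased under all distributions in (1), is asymptotically equivalent to REML under bounded $\kappa$, and satisfies*

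$$
\sup_{c\ne0}\left|\frac{\mathrm{Var}^\circ(c^\top\widehat\psi^{\rm U})}{2c^\top A_{\rm RE}(\psi)^{-1}c}-1\right|\to0\qquad\text{for every }\psi\in\Psi .
$$

The denominator is the Cramér–Rao bound for invariant estimators in the normal model. Thus requiring unbiasedness under all distributions costs nothing to first order, even relative to knowing that the effects are normal.

### 2.3 Construction of the estimator

Call a polynomial in $u=\sum_jFZ_jv_j$ *separately quadratic* if it has degree at most two in each $v_j$. Its total degree may be large, but its expectation involves only the first two moments of the effects. The expectation is therefore a polynomial in $\psi$, the same for all distributions.

Such polynomials are obtained as follows. Let $\mathcal Z_j$ be the column space of $FZ_j$. Let $\mathcal D_d\subset(\mathbb R^n)^{\otimes d}$ consist of the tensors orthogonal to every product $x_1\otimes\dots\otimes x_d$ that has two factors in the same $\mathcal Z_j$. For $\omega\in\mathcal D_d$, the statistic $\omega^\top u^{\otimes d}$ has degree at most one in each effect. Hence

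$$
\langle G\rangle:=(u^{\otimes d})^\top G\,u^{\otimes d}
$$

is separately quadratic whenever the rows and columns of $G$ lie in $\mathcal D_d$.

Let $\Pi_d$ be the orthogonal projection onto $\mathcal H_d=U^{\otimes d}\cap\mathcal D_d$. In the conditions defining $\mathcal H_d$, two factors range over a basis of some $\mathcal Z_j$, and the others over a basis of $U$. Consequently,

$$
t^d-\dim\mathcal H_d\le \binom d2 m\,t^{d-2}. \tag{4}
$$

When $m=o(t^2)$, only a vanishing fraction of the dimensions is lost.

Put $\varepsilon=m^{1/2}/t$, and note that $t^{-1/2}\le\varepsilon$. Fix a compact convex neighborhood $\Psi_0\subset\Psi$ of $\psi_*$, and let $|\varphi|_0=\sup_{\Psi_0}|\varphi|$. Constants implied by $\lesssim$, and the meaning of "small", depend only on $k,\Psi,\psi_*,\Psi_0,\rho$ and the degrees of the polynomials involved.

The first step is to estimate polynomials in $\psi$.

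**Proposition 2.1.** *Assume (A), and let $\varepsilon$ be small. For every polynomial $\varphi$ of degree at most $r$ there is a statistic*

$$
\widehat\varphi=\sum_{d=0}^r\langle G_d\rangle,\qquad G_d=G_d^\top=\Pi_dG_d\Pi_d,\qquad \|G_d\|\lesssim|\varphi|_0\,t^{-d},
$$

*such that $E\widehat\varphi=\varphi(\psi)$ throughout the model and $\mathrm{Var}^\circ\widehat\varphi\lesssim|\varphi|_0^2/t$ on $\Psi_0$.*

The second step is to multiply a quadratic unbiased estimator of zero by $\widehat\varphi$ without creating bias. Let

$$
h=u^\top Cu-\mathrm{tr}\,C,\qquad C=C^\top,\qquad \mathrm{tr}(CV_a)=0\quad(a=1,\dots,k). \tag{5}
$$

Since $V(\psi_*)=I$, we have $Eh=0$ for all $\psi$. From the spectral decomposition $C=\sum_i\lambda_i\xi_i\xi_i^\top$, define

$$
S_\tau=\sum_{|\lambda_i|>\tau}\mathrm{sign}(\lambda_i)\,\xi_i\xi_i^\top,\qquad\text{so that}\qquad C=\int_0^\infty S_\tau\,d\tau .
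$$

Let $U_\tau$ be the range of $S_\tau$, and let $\Pi_{d,\tau}$ be the orthogonal projection onto $(U^{\otimes d}\otimes U_\tau)\cap\mathcal D_{d+1}$. Put

$$
f=\sum_{d=0}^r\int_0^\infty\big\langle\Pi_{d,\tau}(G_d\otimes S_\tau)\Pi_{d,\tau}\big\rangle\,d\tau-\widehat\varphi\;\mathrm{tr}\,C. \tag{6}
$$

The integrals are finite sums, and $f$ is separately quadratic. Its mean $g(\psi)=Ef$ is a known polynomial of degree at most $r+1$. Applying Proposition 2.1 to $g$, we define

$$
\varphi\star h=f-\widehat g .
$$

**Proposition 2.2.** *Assume (A), and let $\varepsilon$ be small. Then $E(\varphi\star h)=0$ throughout the model, and for $\psi\in\Psi_0$,*

$$
E\{\varphi\star h-\varphi(\psi)h\}^2\lesssim\kappa^{2r+2}\,\frac m{t^2}\,|\varphi|_0^2\,\big(\|C\|_F^2+t\|C\|^2\big).
$$

The last step is to interpolate between quadratic estimators. Given $\delta>0$, choose points $\gamma_1,\dots,\gamma_L\in\Psi_0$ and a continuous partition of unity $\chi_1,\dots,\chi_L$ on $\Psi_0$, with $\chi_l$ supported within distance $\delta$ of $\gamma_l$. By the Weierstrass theorem, choose polynomials $\varphi_l$ with $\sum_l|\varphi_l-\chi_l|_0\le\delta$. None of these choices depends on the design. Let $h_{al}$ be the $a$-th element of $J^{1/2}\{T(\gamma_l)-T(\psi_*)\}$, and set

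$$
\widehat\psi^{\,\delta}=T(\psi_*)+J^{-1/2}\,\mathrm{col}_a\Big(\sum_{l=1}^L\varphi_l\star h_{al}\Big). \tag{7}
$$

The estimator of Theorem 2.1 is (7), with $\delta$ decreasing to zero and $\Psi_0$ increasing to $\Psi$ sufficiently slowly.

For fixed $\delta$ and $\Psi_0$, (7) has bounded degree and requires only linear algebra of size polynomial in $N$. We make no claim about its variance in small samples. Like the ANOVA estimator, it may take values outside $\Psi$.

## 3 Specific Models and the Limits of Unbiased Estimation

### 3.1 Three models

*Fay–Herriot model.* Suppose that $D_i\le\bar D$ and take $\psi_*=1$. Then $V_1=FF^\top\ge(1+\bar D)^{-1}I$, so (A) holds with $t=n$. Since $m=2N$, Corollary 2.1 applies to arbitrary covariates as long as $(N-\mathrm{rank}\,X)/\sqrt N\to\infty$.

*Nested error regression model* (Battese, Harter and Fuller, 1988). Suppose that there are $I$ clusters of sizes $n_i\ge2$ and that $\mathrm{rank}\,X\le I/2$. Take $\psi_*=(1,1)$, and consider the span of the cluster means and of one difference within each cluster. On this space, the eigenvalues of $c_1\Sigma_1+c_2\Sigma_2$ relative to $\Sigma(\psi_*)$ are $(n_ic_1+c_2)/(n_i+1)$ and $c_2$.

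At least $I$ of these eigenvalues have a common sign and modulus at least $\max(|c_1|,|c_2|)/3$. Restricting to error contrasts removes at most $I/2$ dimensions. Hence (A) holds with $I\le t\le2I$ and $\rho=1/72$. Corollary 2.1 applies whenever $N=o(I^2)$, however unequal the clusters are.

*A dense genetic model* (Jiang et al., 2016). Let $y=X\beta+Zv+e$, where $X$ has bounded rank and $Z$ is an $N\times M_1$ matrix of independent $N(0,1/M_1)$ entries, on which we condition. Suppose that $M_1/N$ has a finite positive limit. The Marchenko–Pastur law is nondegenerate, so (A) holds with $t=n$ for all large $N$, almost surely. Corollary 2.1 again applies. If $M_1\ge2N$, any two nonzero error contrasts involve a common effect, so the sample cannot be split.

### 3.2 Designs that cannot be split

In the rest of this section the effects are scalar. An *unbiased estimator* means a measurable function $f(u)$ that has mean $\psi$ under every distribution in (1) and has finite variance under normality.

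Call the design *unsplittable* if the vectors $z_j=FZ_j$ are not contained in a union of two linear hyperplanes. Equivalently, any two nonzero error contrasts involve a common effect. This is the complement property of Balan, Casazza and Edidin (2006). It holds for any $2n-1$ or more vectors in general position.

**Theorem 3.1.** *Let $f$ be an unbiased estimator in an unsplittable design.*

*(a) Each component of $f$ agrees almost everywhere with a separately quadratic polynomial.*

*(b) There are weights $W_a(\cdot)$, depending only on $f$ and the design, such that*
$$\mathrm{Cov}(f)\ge A^{-1}(2B+\widetilde B)A^{-\top}$$
*for all $\psi$ and all absolutely continuous effects with zero skewness and finite kurtosis.*

The hypothesis is necessary for (a). Indeed, if the contrasts $x_1^\top u$ and $x_2^\top u$ share no effect, then $(x_1^\top u)\tanh(x_2^\top u)$ can be added to any unbiased estimator.

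Part (b) is a converse to Theorem 2.1. Under these distributions, every unbiased estimator is bounded below by (3) for some weights, and Theorem 2.1 attains (3) asymptotically for all regular weights. The weights in (b) do not depend on the kurtoses. In an unsplittable design, therefore, an exactly unbiased estimator can adapt its weights to $\psi$ but not to unknown kurtoses.

### 3.3 Sharpness of the condition on the number of effects

Consider the totals in a round-robin tournament, where each pair of units has one shared effect and one zero-sum effect:

$$
y_i=\frac1{\sqrt{2(N-1)}}\sum_{j\ne i}(s_{ij}+d_{ij})+e_i,\qquad s_{ji}=s_{ij},\quad d_{ji}=-d_{ij}. \tag{8}
$$

The variables $s_{ij}$, $d_{ij}$ $(i<j)$ and $e_i$ are independent. The first two kinds have variance $\psi>0$, and $e_i$ has known variance $D_i>0$. Here $m=N^2$ and $\Sigma=\psi I+\mathrm{diag}(D_i)$. Under normality this is exactly the Fay–Herriot model, and (A) holds with $t=N$ when the $D_i$ are bounded.

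**Theorem 3.2.** *(a) For every unbiased estimator $f$ in (8), there are constants $w_i$ with $\sum_iw_i=1$ such that*

$$
\mathrm{Var}^\circ(f)\ge\mathrm{Var}^\circ\Big\{\sum_iw_i(y_i^2-D_i)\Big\}\qquad\text{for all }\psi>0 .
$$

*(b) Let $\Lambda\ge2$ be an integer dividing $N$. Let $D_i=1$ for $N/\Lambda$ units and $D_i=\Lambda$ for the others. Under normality, every unbiased estimator in (8) has variance at least $\Lambda/16$ times the Cramér–Rao bound at $\psi=1$ or at $\psi=\Lambda$.*

*(c) There are designs satisfying (A) with $t=N$ and $m\le5N^2/4$ in which no unbiased estimator asymptotically attains the Cramér–Rao bound at two different values of $\psi$. This holds even if unbiasedness is required only when the random effects are identically distributed and the standardized errors are identically distributed.*

The condition $m=o(t^2)$ cannot be replaced by $m\le ct^2$ for any constant $c>0$. To see this, append to (8) a large fixed multiple of $N$ observations that are pure errors of known variance. This makes $m/t^2$ as small as desired and preserves (A) with a smaller $\rho$. Averaging an estimator over the appended observations, taken to be normal, returns us to (8) without increasing the variance.

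## Appendix A: Proofs

### A.1 Preliminary lemmas

Since $V(\psi_*)=I$ and $V$ is positive definite near $\psi_*$, the norms $\|V_a\|$ are bounded independently of the design. Also, there is $\theta>0$ such that $\psi+\theta(\psi-\psi_*)\in\Psi$ for all $\psi\in\Psi_0$, whence $(1+\theta)V(\psi)\ge\theta I$. Thus, for some $b\lesssim1$,

$$
b^{-1}I\le V(\psi)\le bI\qquad(\psi\in\Psi_0). \tag{9}
$$

**Lemma A.1.** *If $f$ is separately quadratic of total degree at most $r$, then $Ef=E^\circ f$ and $\mathrm{Var}f\le\kappa^r\,\mathrm{Var}^\circ f$.*

**Proof.** The first assertion follows from independence. For each $j$, take a basis $1,\eta_{j1},\eta_{j2},\dots$ of the polynomials in $v_j$ of degree at most two that is orthonormal under normality. Under the true distribution the $\eta_{ji}$ still have mean zero, and their covariance matrix $\Gamma_j$ satisfies $\Gamma_j\le\kappa I$.

Write $f=\sum_Sf_S$, where $f_S$ is a combination of the products $\prod_{j\in S}\eta_{ji_j}$ with coefficient vector $c_S$. Only sets with $|S|\le r$ occur. The $f_S$ are orthogonal under both distributions, so

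$$
\mathrm{Var}f=\sum_{S\ne\emptyset}c_S^\top\Big(\bigotimes_{j\in S}\Gamma_j\Big)c_S\le\kappa^r\sum_{S\ne\emptyset}|c_S|^2=\kappa^r\,\mathrm{Var}^\circ f.\qquad\square
$$

In particular, for symmetric $C$ and $\psi\in\Psi_0$,

$$
\mathrm{Var}(u^\top Cu)\le2\kappa^2b^2\|C\|_F^2. \tag{10}
$$

We use three standard facts about a centered normal vector with covariance $V$ (Janson, 1997, Chapters 3 and 5).

1. A product of coordinates equals the sum, over all partial pairings of its factors, of the product of the covariances of the pairs times the Wick product of the unpaired factors.
2. A linear combination of Wick products of order $s\ge1$ with coefficient tensor $H$ has mean zero and variance at most $s!\,\|V\|^s\|H\|_F^2$.
3. For each finite $s$, the $L^s$ norm of a polynomial is at most a constant times its $L^2$ norm. The constant depends only on $s$ and the degree.

For a matrix $\Delta$ on $(\mathbb R^n)^{\otimes d}\otimes\mathbb R^n$, let $\Delta^V$ be its partial trace against $V=V(\psi)$. It is defined by $\mathrm{tr}(\Delta^VH)=\mathrm{tr}\{\Delta(H\otimes V)\}$ for all $H$.

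**Lemma A.2.** *Let $\psi\in\Psi_0$. If the rows and columns of $G$ lie in $U^{\otimes d}$, and those of $\Delta$ lie in $U^{\otimes d}\otimes\mathbb R^n$, then*

$$
t^{-1}(E^\circ\langle G\rangle)^2+\mathrm{Var}^\circ\langle G\rangle\lesssim t^{d-1}\|G\|_F^2, \tag{11}
$$

$$
t^{-1}(E^\circ\langle\Delta\rangle)^2+\mathrm{Var}^\circ\langle\Delta\rangle\lesssim t^d\|\Delta\|_F^2+t^{d-1}\|\Delta^V\|_F^2. \tag{12}
$$

**Proof.** Regard $\Delta$ as a tensor with $2d+2$ indices, of which $2d$ range over $U$. By fact 1, $\langle\Delta\rangle$ is a sum of boundedly many Wick polynomials. The coefficient tensor of each is obtained by contracting some $s$ pairs of indices of $\Delta$ with $V$.

If a pair contains an index ranging over $U$, its contraction multiplies the Frobenius norm by at most $\|PV\|_F\le b\sqrt t$. Only one possible pair contains no such index, and contracting it gives $\Delta^V$. The coefficient tensor therefore has norm at most $(b\sqrt t)^s\|\Delta\|_F$ or $(b\sqrt t)^{s-1}\|\Delta^V\|_F$.

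The terms with $s=d+1$ give the mean. The terms with $s\le d$ give the centered part, and fact 2 yields (12). The same argument with $2d$ indices, all ranging over $U$, gives (11). $\square$

**Lemma A.3.** *Let $\Pi\le Q$ be orthogonal projections with $\mathrm{rank}(Q-\Pi)\le\nu$, and let $H=QHQ$. Then $\Delta=\Pi H\Pi-H$ satisfies*

$$
\|\Delta\|\le2\|H\|,\qquad\|\Delta\|_F\le2\sqrt\nu\,\|H\|,\qquad\|\Delta\|_1\le2\nu\|H\|.
$$

**Proof.** We have $-\Delta=(Q-\Pi)H+\Pi H(Q-\Pi)$. Each summand has rank at most $\nu$ and operator norm at most $\|H\|$. $\square$

### A.2 Proof of Proposition 2.1

Let $L_a=\sum_{a'}(J_P^{-1})_{aa'}PV_{a'}P$. By (A), $\|L_a\|\lesssim1/t$. The statistic $u^\top L_au$ has mean $\psi_a+c_a$, where $c_a=\mathrm{tr}(L_aV_0)$ satisfies $|c_a|\lesssim1$. Its variance under normality is $\lesssim1/t$ on $\Psi_0$.

For $\alpha=(a_1\le\dots\le a_d)$ with $0\le d\le r$, put

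$$
\mu_\alpha(\psi)=\prod_{i=1}^d(\psi_{a_i}+c_{a_i}),\qquad L_\alpha=L_{a_1}\otimes\dots\otimes L_{a_d},\qquad f_\alpha=\langle\Pi_dL_\alpha\Pi_d\rangle .
$$

The $\mu_\alpha$ form a basis of the polynomials of degree at most $r$. Since the $c_a$ are bounded, the coefficients of a polynomial $\varphi$ in this basis are $\lesssim|\varphi|_0$.

Now $\langle L_\alpha\rangle=\prod_iu^\top L_{a_i}u$. Expanding each factor about its mean and using Hölder's inequality and fact 3, we get

$$
|E^\circ\langle L_\alpha\rangle-\mu_\alpha|_0\lesssim t^{-1/2}\le\varepsilon .
$$

By (4) and Lemma A.3, $\|\Pi_dL_\alpha\Pi_d-L_\alpha\|_F\lesssim\varepsilon t^{-d/2}$. Hence (11) gives $|E^\circ f_\alpha-\mu_\alpha|_0\lesssim\varepsilon$.

Define a linear map $\Phi$ on polynomials by $\Phi\mu_\alpha=E^\circ f_\alpha$. It does not raise degrees, and $|\Phi\varphi-\varphi|_0\lesssim\varepsilon|\varphi|_0$. For small $\varepsilon$ it is invertible, with inverse of norm at most two. Write $\Phi^{-1}\varphi=\sum_\alpha\ell_\alpha\mu_\alpha$, and put $\widehat\varphi=\sum_\alpha\ell_\alpha f_\alpha$.

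This statistic has the stated form, and $E^\circ\widehat\varphi=\varphi$ as an identity of polynomials. Lemma A.1 extends the identity to all distributions. Finally, $\|G_d\|_F^2\le t^d\|G_d\|^2\lesssim|\varphi|_0^2t^{-d}$, so (11) gives the variance bound. $\square$

### A.3 Proof of Proposition 2.2

The mean of $\varphi\star h$ is $g(\psi)-g(\psi)=0$. The difference $\varphi\star h-\varphi(\psi)h$ is separately quadratic, has mean zero and has degree at most $2r+2$. By Lemma A.1, it suffices to bound its variance under normality. Put

$$
\zeta^2=\varepsilon^2|\varphi|_0^2\big(\|C\|_F^2+t\|C\|^2\big).
$$

From (6),

$$
f-\varphi(\psi)h=\{\widehat\varphi-\varphi(\psi)\}h+\sum_{d=0}^r\langle\Delta_d\rangle, \tag{13}
$$

where

$$
\Delta_d=\int_0^{\|C\|}\Delta_{d,\tau}\,d\tau,\qquad \Delta_{d,\tau}=\Pi_{d,\tau}(G_d\otimes S_\tau)\Pi_{d,\tau}-G_d\otimes S_\tau .
$$

By the Cauchy–Schwarz inequality, fact 3 and Proposition 2.1, the first term of (13) has second moment $\lesssim t^{-1}|\varphi|_0^2\|C\|_F^2\le\zeta^2$.

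We next bound $\Delta_d$. Among the conditions defining $\mathcal D_{d+1}$, those on pairs of the first $d$ factors reduce $U^{\otimes d}\otimes U_\tau$ to $\mathcal H_d\otimes U_\tau$. This space contains the rows and columns of $G_d\otimes S_\tau$. The pairs involving the last factor impose at most $\nu=dmt^{d-1}$ further linear conditions. Lemma A.3 therefore applies to $\Delta_{d,\tau}$, and gives

$$
t^d\|\Delta_d\|_F^2\le4t^d\nu\|G_d\|^2\|C\|^2\lesssim\varepsilon^2|\varphi|_0^2\;t\|C\|^2. \tag{14}
$$

For the partial trace, let $P_\tau$ be the orthogonal projection onto $U_\tau$, and let $n_\tau=\dim U_\tau$. Then

$$
\mathrm{tr}(\Delta_{d,\tau}^VH)=\mathrm{tr}\{\Delta_{d,\tau}(H\otimes P_\tau VP_\tau)\}.
$$

By the duality of the trace and operator norms, together with (9) and Lemma A.3,

$$
\|\Delta_{d,\tau}^V\|_1\le2b\nu\|G_d\|,\qquad\|\Delta_{d,\tau}^V\|\le2bn_\tau\|G_d\| .
$$

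Hence $|\mathrm{tr}(\Delta_{d,\tau}^V\Delta_{d,\tau'}^V)|\le4b^2\nu\|G_d\|^2\min(n_\tau,n_{\tau'})$. Moreover,

$$
\iint\min(n_\tau,n_{\tau'})\,d\tau\,d\tau'=\sum_i\iint\mathbf 1\{\max(\tau,\tau')<|\lambda_i|\}\,d\tau\,d\tau'=\|C\|_F^2 .
$$

Since the matrices $\Delta_{d,\tau}^V$ are symmetric, it follows that

$$
t^{d-1}\|\Delta_d^V\|_F^2\le4b^2t^{d-1}\nu\|G_d\|^2\|C\|_F^2\lesssim\varepsilon^2|\varphi|_0^2\|C\|_F^2. \tag{15}
$$

Substituting (14) and (15) into (12), we find that (13) has variance $\lesssim\zeta^2$ and squared mean $\lesssim t\zeta^2$, uniformly on $\Psi_0$. Its mean is $g(\psi)$. Proposition 2.1 then gives $\mathrm{Var}^\circ\widehat g\lesssim|g|_0^2/t\lesssim\zeta^2$. Subtracting $\widehat g$ from (13) completes the proof. $\square$

### A.4 Proofs of Theorem 2.1 and Corollary 2.1

*Parts (a) and (b).* The $a$-th element of $Y(\gamma)=J^{1/2}\{T(\gamma)-\psi\}$ is

$$
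Y_a(\gamma)=u^\top C_a(\gamma)u-\mathrm{tr}\{C_a(\gamma)V(\psi)\}.
$$

Also, $\mathrm{tr}\{C_a(\gamma)V_{a'}\}=(J^{1/2})_{aa'}$ does not depend on $\gamma$. Thus $h_{al}$ has the form (5), with matrix $C_{al}=C_a(\gamma_l)-C_a(\psi_*)$. By Proposition 2.2, the estimator (7) is defined for small $\varepsilon$ and is exactly unbiased on all of $\Psi$.

The $a$-th element of $J^{1/2}\{\widehat\psi^{\,\delta}-T(\psi)\}$ equals

$$
\sum_l\{\varphi_l\star h_{al}-\varphi_l(\psi)h_{al}\}+\Big[\sum_l\varphi_l(\psi)h_{al}-\{Y_a(\psi)-Y_a(\psi_*)\}\Big].
$$

For $\psi\in\Psi_0$, the bracket is a centered quadratic form with matrix

$$
\sum_l\{\varphi_l(\psi)-\chi_l(\psi)\}C_{al}+\sum_l\chi_l(\psi)\{C_a(\gamma_l)-C_a(\psi)\}.
$$

By (B), this matrix has Frobenius norm $O(\delta)$. Let $r=\max_l\deg\varphi_l$. From (10) and Proposition 2.2,

$$
E\big|J^{1/2}\{\widehat\psi^{\,\delta}-T(\psi)\}\big|^2\le c\,\kappa^2\delta^2+c_\delta\,\kappa^{2r+2}\,m/t^2\qquad(\psi\in\Psi_0), \tag{16}
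$$

where neither constant depends on $N$ and $c$ does not depend on $\delta$.

Take increasing compact convex neighborhoods $\Psi_s$ of $\psi_*$ whose interiors cover $\Psi$. By (16), there are $\delta_s>0$ and integers $N_1<N_2<\cdots$ with the following property. For $N\ge N_s$, the estimator built from $(\Psi_s,\delta_s)$ is defined, and the left side of (16) is at most $1/s$ whenever $\psi\in\Psi_s$ and $\kappa\le s$.

Let $\widehat\psi^{\rm U}$ be this estimator for $N_s\le N<N_{s+1}$, and let it be $T(\psi_*)$ for $N<N_1$. Then (a) and (b) hold.

*Part (c).* By (B) and (10), $Y$ and its derivatives up to order $k+1$ have bounded second moments on a neighborhood of $\Psi_0$. The Sobolev inequality gives

$$
\sup_{\Psi_0}(|Y|+|\nabla Y|)=O_p(1).
$$

Since $J\ge\rho tI$, we obtain $\sup_{\Psi_0}|T(\gamma)-\psi|=O_p(t^{-1/2})$. Here $t\to\infty$, because $t\le m=o(t^2)$. With probability tending to one, $T$ therefore maps $\Psi_0$ into itself, and it has a fixed point by Brouwer's theorem.

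Every fixed point $\widehat\psi$ in $\Psi_0$ lies within $O_p(t^{-1/2})$ of $\psi$. Hence, uniformly over these points,

$$
J^{1/2}\{\widehat\psi-T(\psi)\}=Y(\widehat\psi)-Y(\psi)=O_p(t^{-1/2}).
$$

Together with (b), this proves (c).

*The corollary.* The matrices $O_a=\sum_{a'}(J^{-1/2})_{aa'}V_{a'}$ are orthonormal for the trace inner product, and $\|O_a\|\lesssim t^{-1/2}$. For the REML weights,

$$
C_a=\sum_{a'}(\Gamma^{-1})_{aa'}V^{-1}O_{a'}V^{-1},\qquad\Gamma=J^{-1/2}A_{\rm RE}J^{-1/2}=[\mathrm{tr}(V^{-1}O_aV^{-1}O_{a'})]_{a,a'}.
$$

By (9), $b^{-2}I\le\Gamma\le b^2I$, and each derivative of $V^{-1}$ has bounded operator norm on $\Psi_0$. Thus (B) holds. Under normality, $J^{1/2}T(\psi)$ has covariance matrix $2\Gamma^{-1}$, whose eigenvalues are bounded above and away from zero. The conclusion follows from Theorem 2.1. $\square$

### A.5 Proof of Theorem 3.1

Let $f$ denote one component of an unbiased estimator, and put $\bar f(\mu,\psi)=E^\circ f(u+\mu)$. Square integrability allows differentiation of the normal density under the integral. Hence $\bar f$ is smooth and satisfies the heat equation

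$$
\partial\bar f/\partial\psi_a=\tfrac12\,\mathrm{tr}(V_a\nabla_\mu^2\bar f). \tag{17}
$$

Let $x_j=v_j/\sigma_j$, and let $\mathrm{He}_r$ be the Hermite polynomials. Shifting the normal effects gives

$$
\bar f\Big(\sum_j\theta_j\sigma_jz_j,\psi\Big)=E^\circ\Big[f\prod_je^{\theta_jx_j-\theta_j^2/2}\Big].
$$

Differentiating at $\theta=0$, we obtain

$$
E^\circ\Big[f\prod_j\mathrm{He}_{r_j}(x_j)\Big]=\prod_j(\sigma_jz_j^\top\nabla_\mu)^{r_j}\,\bar f(0,\psi). \tag{18}
$$

**Lemma A.4.** *In any design with scalar effects, for every nonempty set $S$ of indices, all $r_j\ge3$ and all $\psi$,*

$$
\prod_{j\in S}(z_j^\top\nabla_\mu)^{r_j}\,\bar f(0,\psi)=0 .
$$

**Proof.** For $j\in S$, let $\eta_j$ be a bounded function orthogonal to $1,x,x^2$ under $N(0,1)$. Multiplying the normal density of $x_j$ by $1+\theta_j\eta_j$, with $\theta_j$ small, gives a density with the same first two moments. The mean of $f$ is therefore constant in the $\theta_j$. Its coefficient of $\prod_{j\in S}\theta_j$ gives

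$$
E^\circ\Big[f\prod_{j\in S}\eta_j(x_j)\Big]=0 .
$$

Bounded functions are dense in $L^2$, and hence in every closed subspace of finite codimension. We may thus let $\eta_j\to\mathrm{He}_{r_j}$ in $L^2$. By independence the products converge in $L^2$, and (18) finishes the proof. $\square$

*Part (a).* Fix $\psi$. Let $\mathcal I\subset\mathbb C[\xi_1,\dots,\xi_n]$ be the ideal generated by the polynomials $\prod_{j\in S}(z_j^\top\xi)^3$, where $S$ ranges over the sets for which $\{z_j:j\in S\}$ spans $\mathbb R^n$. For such $S$, every polynomial in $\xi$ is a polynomial in the forms $z_j^\top\xi$, $j\in S$. Lemma A.4 therefore shows that $q(\nabla_\mu)\bar f(0,\psi)=0$ for all $q\in\mathcal I$.

Let $\xi\in\mathbb C^n$ be nonzero. The vectors $z_j$ with $z_j^\top\xi=0$ lie in a real hyperplane. Since the design is unsplittable, the remaining vectors span $\mathbb R^n$. They give a generator of $\mathcal I$ that does not vanish at $\xi$. The only common zero of $\mathcal I$ is thus the origin, and by Hilbert's Nullstellensatz $\mathcal I$ contains all monomials of sufficiently large degree.

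It follows that all derivatives of $\bar f$ of large order vanish at $\mu=0$. The Hermite expansion of $f$ under $N(0,V)$ is therefore finite, so $f$ is almost everywhere a polynomial.

Suppose that this polynomial had degree at least three in some $v_j$. Give $v_j$ a density with the required mean and variance but infinite third absolute moment, and keep the other effects normal. The leading coefficient in $v_j$ is almost surely nonzero. Conditioning on the other effects gives $E|f|=\infty$, a contradiction.

*Part (b).* For the $a$-th component $f_a$, put $W_a(\gamma)=\tfrac12\nabla_\mu^2\bar f_a(0,\gamma)$. Unbiasedness and (17) give $A(\gamma)=I$.

By (a), $f_a$ is a linear combination of the products $\prod_j\mathrm{He}_{r_j}(x_j)$ with all $r_j\le2$. By (18), the terms with $\sum_jr_j=2$ add up to

$$
u^\top W_a(\psi)u-\mathrm{tr}\{W_a(\psi)V(\psi)\}=T_a(\psi)-\psi_a .
$$

When the third moments vanish, $1$, $x_j$ and $x_j^2-1$ are orthogonal, and hence so are the distinct products. Thus $f-T(\psi)$ is uncorrelated with $T(\psi)$, and (3) gives the inequality. $\square$

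### A.6 Proof of Theorem 3.2

Equations (17) and (18) and Lemma A.4 do not use the normalization of $F$, so we take $u=y$. Write $\partial_i=\partial/\partial\mu_i$.

*Part (a).* By Lemma A.4, the operators $\partial_i^4$ and $(\partial_i\pm\partial_j)^4$, $i\ne j$, annihilate $\bar f$ at $\mu=0$. Since

$$
(\partial_i+\partial_j)^4+(\partial_i-\partial_j)^4=2\partial_i^4+2\partial_j^4+12\,\partial_i^2\partial_j^2,
$$

we have $\partial_i^2\partial_j^2\bar f(0,\psi)=0$ for all $i$, $j$ and $\psi$. Put $w_i(\psi)=\tfrac12\partial_i^2\bar f(0,\psi)$. By (17),

$$
\sum_iw_i(\psi)=1,\qquad w_i'(\psi)=\tfrac14\sum_j\partial_i^2\partial_j^2\bar f(0,\psi)=0 .
$$

Thus the $w_i$ are constants. Differentiating the normal density shows that $w_i$ is the coefficient of $y_i^2-\psi-D_i$ in the projection of $f$ onto these $N$ orthogonal variables. Bessel's inequality gives $\mathrm{Var}^\circ f\ge2\sum_iw_i^2(\psi+D_i)^2$, as required.

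*Part (b).* For any division of the units into two groups, let $w$ be the sum of the $w_i$ over the first group. Let $I_1$ and $I_2$ be the sums of $(\psi+D_i)^{-2}$ over the two groups, and put $\pi=I_1/(I_1+I_2)$. The Cramér–Rao bound is $2/(I_1+I_2)$. By the Cauchy–Schwarz inequality, the ratio of $\mathrm{Var}^\circ f$ to this bound is at least

$$
\frac{w^2}\pi+\frac{(1-w)^2}{1-\pi}=1+\frac{(w-\pi)^2}{\pi(1-\pi)}. \tag{19}
$$

Take as the first group the units with $D_i=1$. Then $1-\pi\le4/\Lambda$ at $\psi=1$, and $\pi\le4/\Lambda$ at $\psi=\Lambda$. Since $w$ does not depend on $\psi$ and $\max\{w^2,(1-w)^2\}\ge1/4$, the assertion follows.

*Part (c).* Let $N\ge6$ be even, and divide the units into two equal groups $\mathcal G_1$ and $\mathcal G_2$. Let $\mathbf e_i$ be the coordinate vectors. The random effects have variance $\psi$, and their design columns are $(3N-4)^{-1/2}$ times the following vectors:

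- $\mathbf e_i+\mathbf e_j$ and $\mathbf e_i-\mathbf e_j$, for each ordered pair $(i,j)$ with $i\in\mathcal G_1$ and $j\ne i$;
- $N/2-1$ copies of $2\mathbf e_j$, for each $j\in\mathcal G_2$.

Add errors with variances $D_i=(3-16/N)^{1/2}$ on $\mathcal G_1$ and $D_i=(9-16/N)^{1/2}$ on $\mathcal G_2$. Then $m\le5N^2/4$. Summing over the columns $z$ of the random effects gives

$$
\sum_z(z^\top\xi)^2=|\xi|^2,\qquad(3N-4)^2\sum_z(z^\top\xi)^4=12|\xi|^2\sum_{i\in\mathcal G_1}\xi_i^2+N\sum_iD_i^2\xi_i^4 .
$$

The first identity shows that $\Sigma=\psi I+\mathrm{diag}(D_i)$, so (A) holds with $t=N$.

In the proof of Lemma A.4, apply one common perturbation to all the random effects and differentiate once in $\theta$. Do the same for the standardized errors. This gives

$$
\sum_z(z^\top\nabla_\mu)^4\bar f(0,\psi)=0,\qquad\sum_iD_i^2\partial_i^4\bar f(0,\psi)=0 .
$$

By the fourth-power identity and (17), $w=\sum_{i\in\mathcal G_1}w_i(\psi)$ is again constant in $\psi$, and the bound (19) applies. Attaining the Cramér–Rao bound asymptotically at $\psi$ then requires

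$$
w\to\frac{(\psi+3)^2}{(\psi+3)^2+(\psi+\sqrt3)^2}.
$$

The right side is strictly decreasing in $\psi$, so this can hold for at most one value of $\psi$. $\square$
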